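# Stable Robust Mean Estimation in High Dimensions via Log-Determinant Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for robust mean estimation bound how far an $\alpha$ fraction of outliers can move an estimate from the inlier mean. We ask how far the estimate moves when $k$ more of the $n$ points are replaced in a sample that is *already* corrupted. For the $\ell_0$ and $\ell_p$ outlier indicator programs of Liu, Deshmukh and Veeravalli, one point can move it by $\Omega(\sigma\sqrt\alpha)$, however large $n$ is. We prove that, among estimators with their error guarantee $O(\sigma\sqrt{\alpha+\epsilon})$, the least possible worst-case movement in dimension $d$ is

$$\Theta\Big(\sigma\min\Big\{\sqrt{k/n},\ \tfrac kn\sqrt{d/\epsilon}\Big\}\Big).$$

One estimator attains this for all $k$, at every data set whose total outlier fraction stays bounded away from $1/2$. It is a sparse feasible point of the same program, computed from a single convex problem. It also converges at the rate $\sigma\sqrt{d/n}$ uniformly over corrupted distributions when $\epsilon=\alpha$, and it can be made differentially private with a sample size linear in $d$.

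## 1 Introduction

The mean of a high-dimensional sample with covariance at most $\sigma^2I$ can be estimated efficiently to accuracy $O(\sigma\sqrt\alpha)$ after an $\alpha$ fraction of the points is corrupted [3, 4, 5]. The optimal error is now attainable up to the breakdown point [6]. Liu, Deshmukh and Veeravalli [1, 2] obtain such estimates by minimizing the $\ell_0$ or $\ell_p$ 'norm' of an *outlier indicator vector* under a second moment constraint. Their guarantee has two distinctive features. It holds for every sufficiently sparse feasible point, and it has the form $O(\sigma\sqrt{\alpha+\epsilon})$, with a tolerance $\epsilon$ chosen separately from $\alpha$.

Both features leave room for a choice. We ask whether the choice can be made *stably*: if two corrupted data sets differ in a few points, how close can their estimates be kept? The error guarantee gives only $O(\sigma\sqrt{\alpha+\epsilon})$, even for a single point. Classical robust statistics measures this sensitivity by the influence function [7], and knows that resistance to outliers does not imply stability [8, 9].

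Existing results in high dimensions give one property or the other, or give both in a weaker form. Distance-based filters [10, 11] move by about $\sqrt d/n$ per point, but their error under corruption grows with $d$. Iverson, Kamath, Mouzakis and Smith [12] study the effect of replacing points in a typical *clean* sample. The closest work we know is that of Kothari, Manurangsi and Velingker [13], who add a strongly convex potential to a sum-of-squares relaxation. For a suitably selected outlier rate, one point moves their weights by $\tilde O(n^{-1/2})$ in total variation. Under a second moment bound, this controls the mean to $\tilde O(\sigma n^{-1/4})$. We obtain $O(\sigma\min\{n^{-1/2},\sqrt{d/\epsilon}/n\})$ and show that it is optimal.

In sparse recovery, an unstable $\ell_1$ solution is often repaired by adding curvature, as in the elastic net [14]. Like [13], we add curvature to the objective. The sharp dependence on $d$ and $\epsilon$ comes from also replacing the constraint by a log-determinant barrier of weight $\epsilon/d$. We borrow three further ideas: scoring points with a regularized matrix [5], removing the unknown center by taking pairwise differences [15], and keeping the points that are close to a majority of the others [10].

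**Contributions**

- We show that the $\ell_p$ estimators are unstable for every $0\le p\le1$ (Theorem 1).
- We construct a sparse feasible point with error $O(\sigma\sqrt{\alpha+\epsilon})$ that is Lipschitz in both Hellinger and total variation distance (Theorems 2 and 3). No equally accurate estimator is more stable by more than a constant factor (Theorem 4).
- We deduce uniform convergence under contamination (Theorem 5) and a private robust estimator (Corollary 1).

## 2 Objective function

We identify a data set with its empirical distribution. The bound $\sigma>0$ is known.

**Definition 1.** A distribution $P$ on $\mathbb R^d$ is *$\alpha$-corrupted* if there is a measure $G\le P$ of mass at least $1-\alpha$ whose mean $\mu=\int y\,dG/G(\mathbb R^d)$ satisfies
$$\int(y-\mu)(y-\mu)^\top dG\preceq\sigma^2I .$$

By [1, Section 2], an adversarially corrupted i.i.d. sample of size $\Omega(d\log d/\epsilon)$ has this property with probability $0.95$, with $\alpha+\epsilon$ and $\frac32\sigma^2$ in place of $\alpha$ and $\sigma^2$.

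**Definition 2.** Let $\mathrm{TV}(P,Q)=\frac12\int|dP-dQ|$ and $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$.

We have $H^2\le2\,\mathrm{TV}$, and replacing $k$ of $n$ points gives $\mathrm{TV}\le k/n$.

The programs of [1, 2] are

$$\min_{x,\ h\in[0,1]^n}\ \|h\|_p^p\quad\text{s.t.}\quad\sum_{i=1}^n(1-h_i)(y_i-x)(y_i-x)^\top\preceq c_1^2n\sigma^2I,\tag{1}$$

where $0\le p\le1$ and the objective is $\|h\|_0$ when $p=0$. They share the instability known for least median of squares [8].

**Theorem 1.** *Let $m\ge1$ and $\alpha=(2m+1)/n<1/2$. There are two $\alpha$-corrupted data sets in $\mathbb R$, differing in one point, such that for every $0\le p\le1$, program (1) has a unique solution on each, and the two values of $x$ differ by at least $c_1\sigma\sqrt{2\alpha}$.*

*Proof.* Put $m$ points at $L$, $m$ at $-L$, one at $L/2$, and the rest at $0$. The points at $0$ serve as inliers. Let $V_+(x)$ be the sum of $(y_i-x)^2$ without the cluster at $-L$, and $V_-(x)$ the sum without the cluster at $L$. Then

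$$\min_xV_\pm(x)=L^2\Big(m+\frac14-\frac{(m\pm1/2)^2}{n-m}\Big),$$

and $V_+$ is minimized at $x_+=(m+\frac12)L/(n-m)$. Choose $L>0$ so that $V_+(x_+)=c_1^2n\sigma^2$.

Let $(x,h)$ be feasible with $\sum_ih_i\le m$. If $x\le0$, no point is farther from $x$ than the cluster at $L$. The left side of the constraint is then at least $V_-(x)>c_1^2n\sigma^2$, which is impossible. If $x>0$, the left side is at least $V_+(x)$, with equality only when $h$ is the indicator of the cluster at $-L$. So $h$ is that indicator and $x=x_+$. Its objective value is $m$, and every other feasible pair has $\|h\|_p^p\ge\sum_ih_i>m$.

Since $(m+\frac12)L^2\ge c_1^2n\sigma^2$, we have $x_+\ge c_1\sigma\sqrt{\alpha/2}$. Moving the point $L/2$ to $-L/2$ reflects the data set, so the solution becomes $-x_+$. ∎

We make three changes to (1). We give an indicator $1-K_{ij}$ to each difference $y_i-y_j$, use an entropy as the objective, and turn the constraint into a barrier:

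$$\min_{K\ge0}\ \frac1{n^2}\sum_{i,j}(K_{ij}\log K_{ij}-K_{ij}+1)-\kappa\log\det\Big(\lambda^2I-\frac1{n^2}\sum_{i,j}K_{ij}(y_i-y_j)(y_i-y_j)^\top\Big).$$

Here we fix a ceiling $0<\alpha_0<1/2$ on the outlier fraction and a tolerance $0<\epsilon\le1/2$, and set

$$\gamma=\tfrac13\big(\tfrac12-\alpha_0\big),\qquad\lambda^2=2\sigma^2(1+\gamma^{-2}),\qquad\kappa=\epsilon/d .$$

Throughout, $C$ denotes a constant that depends only on $\alpha_0$ and may change from line to line.

The proofs use only the dual problem, which makes sense for any distribution. Let $M=M(P)$ minimize

$$\Phi_P(N)=\iint e^{-(y-u)^\top N(y-u)}\,dP(y)\,dP(u)+\lambda^2\operatorname{tr}N-\kappa\log\det N\tag{2}$$

over $N\succ0$. The minimizer exists and is unique, because $\Phi_P$ is strictly convex and diverges when an eigenvalue tends to $0$ or $\infty$. Write

$$s(y,u)=(y-u)^\top M(y-u),\qquad K=e^{-s},$$
$$f(y)=\int K(y,u)\,dP(u),\qquad B(y)=\int K(y,u)(y-u)(y-u)^\top dP(u).$$

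Thus $f(y)$ is a soft count of the points close to $y$. Fix a $C^1$ function $\chi$ that is $0$ below $\frac12+\gamma$, is $1$ above $\frac12+2\gamma$, and satisfies $0\le\chi'\le2/\gamma$. The cubic interpolant will do. The estimator is

$$w(y)=\chi(f(y)),\qquad W=\int w\,dP,\qquad T(P)=\frac1W\int w(y)\,y\,dP(y),\tag{3}$$

with $T(P)=0$ if $W=0$. Both $w$ and $\chi'(f)$ vanish outside the set $S=\{f\ge\frac12+\gamma\}$.

**Lemma 1.** *For every distribution $P$, with $T=T(P)$:*

*(a) $\int B\,dP\preceq\lambda^2I$, $\ M\succeq\kappa\lambda^{-2}I$, and $\lambda^2\operatorname{tr}M=\epsilon+\iint se^{-s}\,dP\,dP\le1$.*

*(b) $\operatorname{tr}(MB(y))\le1/e$ and $\operatorname{tr}B(y)\le\lambda^2/\kappa$ for all $y$.*

*(c) If $W\ge1/4$, then $\int_S(y-T)(y-T)^\top dP\preceq(5\lambda^2/\gamma)I$, and $\|y-T\|^2\le2\lambda^2/(\gamma\kappa)$ for all $y\in S$.*

*Proof.* The equation $\nabla\Phi_P(M)=0$ reads

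$$\int B\,dP+\kappa M^{-1}=\lambda^2I.\tag{4}$$

Both terms on the left are positive semidefinite, which gives the first two claims of (a). For the third, multiply by $M$, take the trace, and use $se^{-s}\le1/e$. Part (b) follows from $\operatorname{tr}(MB(y))=\int se^{-s}\,dP(u)$ and the lower bound on $M$.

For (c), let $y,y'\in S$. Since $0\le K\le1$,

$$\int\min\{K(y,u),K(y',u)\}\,dP(u)\ge f(y)+f(y')-1\ge2\gamma .$$

Multiply the inequality $(y-y')(y-y')^\top\preceq2(y-u)(y-u)^\top+2(y'-u)(y'-u)^\top$ by this minimum and integrate over $u$. This gives

$$\gamma\,(y-y')(y-y')^\top\preceq B(y)+B(y').\tag{5}$$

Taking traces bounds the squared diameter of $S$ by $2\lambda^2/(\gamma\kappa)$, and $T$ is an average of points of $S$. Next, average (5) over $y'\sim wP/W$. Jensen's inequality and (a) give $\gamma(y-T)(y-T)^\top\preceq B(y)+4\lambda^2I$. Integrating over $y\in S$ completes the proof. ∎

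We can now show that (3) is a sparse feasible point of the kind considered in [1].

**Theorem 2.** *If $P$ is $\alpha$-corrupted with $\alpha\le\alpha_0$, then $W\ge1/2$,*

$$P\{w<1\}\le\alpha+\gamma(\alpha+\epsilon),\qquad\text{and}\qquad\|T(P)-\mu\|\le C\sigma\sqrt{\alpha+\epsilon}.$$

*For a data set, $x=T(P)$ and $h_i=1-w(y_i)$ are feasible in (1) with $c_1^2=10(1+\gamma^{-2})/\gamma$, and $\|h\|_0\le(\alpha+\gamma(\alpha+\epsilon))n$.*

*Proof.* For every $N\succeq0$, Definition 1 gives

$$\iint(y-u)^\top N(y-u)\,dG\,dG\le2\sigma^2\operatorname{tr}N.\tag{6}$$

The measure $P\otimes P-G\otimes G$ has mass at most $2\alpha$. Lemma 1(a) therefore gives $\lambda^2\operatorname{tr}M\le\epsilon+2\sigma^2\operatorname{tr}M+2\alpha/e$. By the choice of $\lambda$,

$$\iint s\,dG\,dG\le2\sigma^2\operatorname{tr}M\le\gamma^2(\alpha+\epsilon).$$

Since $e^{-s}\ge1-s$, we have $f(y)\ge\frac12+3\gamma-\int s(y,u)\,dG(u)$. So $w(y)<1$ forces $\int s(y,u)\,dG(u)>\gamma$, and Markov's inequality gives $G\{w<1\}\le\gamma(\alpha+\epsilon)$.

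Let $G'$ be the restriction of $G$ to $\{w=1\}$. Its mass is at least $1-\alpha-\gamma(\alpha+\epsilon)\ge1/2$. This proves the bounds on $W$ and $P\{w<1\}$. Feasibility follows from Lemma 1(c).

Because $\mu$ is the mean of $G$ and $T$ is the mean of $wP$,

$$G'(\mathbb R^d)\,(T-\mu)=\int(y-T)\,d(wP-G')-\int(y-\mu)\,d(G-G').$$

The two measures on the right are nonnegative and have mass at most $2(\alpha+\epsilon)$. They are dominated by $P|_S$ and $G$ respectively. By Cauchy–Schwarz in each direction, Lemma 1(c) and Definition 1 bound both integrals by $C\sigma\sqrt{\alpha+\epsilon}$. ∎

The next lemma is the main step. It bounds the influence function of $T$ in two norms, at every distribution with $W\ge1/4$.

**Lemma 2.** *Let $P,Q$ be any distributions, $P_t=(1-t)P+tQ$, and $\nu=Q-P$.*

*(a) $e^{-\theta}M(P)\preceq M(Q)\preceq e^\theta M(P)$, where $\theta=2\,\mathrm{TV}(P,Q)/\kappa$.*

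*(b) Whenever $W(P_t)\ge1/4$, we have $\frac d{dt}T(P_t)=\int\psi_t\,d\nu$ for a function $\psi_t$ satisfying*

$$\sup_y\|\psi_t(y)\|\le C\sigma\sqrt{d/\epsilon},\qquad\int\psi_t\psi_t^\top dP_t\preceq C\sigma^2I .$$

*Proof.* All quantities are evaluated at $P_t$, and a dot denotes $d/dt$. For a symmetric matrix $\Delta$, let $\|\Delta\|_M=\|M^{-1/2}\Delta M^{-1/2}\|_F$. The Hessian $\mathcal H$ of $\Phi_{P_t}$ at $M$ is given by

$$\langle\Delta,\mathcal H\Delta\rangle=\iint K(y,u)\big((y-u)^\top\Delta(y-u)\big)^2dP_t\,dP_t+\kappa\|\Delta\|_M^2 .\tag{7}$$

Put $\beta(y)=\mathcal H^{-1/2}B(y)$. Each term of (7) gives one bound on $\beta$.

By Cauchy–Schwarz and $f\le1$, the integral $\int\langle B(y),\Delta\rangle^2dP_t$ is at most the first term. Hence

$$\int\langle\beta(y),\Delta\rangle^2\,dP_t(y)\le\|\Delta\|_F^2\qquad\text{for all }\Delta.\tag{8}$$

Since $B(y)\succeq0$, Lemma 1(b) gives $|\langle B(y),\Delta\rangle|\le\operatorname{tr}(MB(y))\|\Delta\|_M\le\|\Delta\|_M/e$. Comparing with the second term gives

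$$\|\beta(y)\|_F\le\frac1{e\sqrt\kappa}\qquad\text{for all }y.\tag{9}$$

The implicit function theorem applied to (4) shows that $M$ is $C^1$ in $t$, with $\mathcal H\dot M=2\int B\,d\nu$. By (7) and (9),

$$\|\dot M\|_M\le\kappa^{-1/2}\|\mathcal H^{1/2}\dot M\|_F\le\frac{4\,\mathrm{TV}(P,Q)}{e\kappa}\le\theta .$$

Thus $|\frac d{dt}\log(v^\top Mv)|\le\theta$ for every $v\ne0$, which proves (a).

Differentiating $f$ gives

$$\dot f(u)=\int K(u,y)\,d\nu(y)-\langle B(u),\dot M\rangle=\int R(u,y)\,d\nu(y),$$

where $R(u,y)=K(u,y)-2\langle\beta(u),\beta(y)\rangle$. By (8) and (9),

$$\|R(\cdot,y)\|_{L^2(P_t)}\le2/\sqrt\kappa\qquad\text{for all }y.\tag{10}$$

Moreover, $R$ is the kernel of an operator of norm at most $3$ on $L^2(P_t)$. Indeed, $0\le K\le1$, and $\langle\beta(u),\beta(y)\rangle$ is the kernel of $JJ^*$, where the map $J\Delta=\langle\beta(\cdot),\Delta\rangle$ has norm at most $1$ by (8).

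We may differentiate (3) under the integral. The derivative $\dot f$ is bounded, and the sets $S$ lie in one bounded set for all $t$, because $M\succeq\kappa\lambda^{-2}I$ and $P_t\le P+Q$. We obtain $\dot T=\int\psi_t\,d\nu$, where for each unit vector $v$,

$$W\langle v,\psi_t(y)\rangle=w(y)\langle v,y-T\rangle+\int g_v(u)R(u,y)\,dP_t(u),\qquad g_v(u)=\chi'(f(u))\langle v,u-T\rangle .$$

By Lemma 1(c), the first term is at most $C\sigma/\sqrt\kappa$ in absolute value and has $L^2(P_t)$ norm at most $C\sigma$. The same lemma gives $\|g_v\|_{L^2(P_t)}\le C\sigma$. So the second term is at most $C\sigma/\sqrt\kappa$ in absolute value by (10), and has $L^2(P_t)$ norm at most $C\sigma$ by the operator bound. ∎

**Theorem 3.** *Let $P$ be $\alpha$-corrupted, and let $Q$ be any distribution with $\alpha+\mathrm{TV}(P,Q)\le\alpha_0$. Then*

$$\|T(P)-T(Q)\|\le C\sigma\min\Big\{H(P,Q),\ \sqrt{d/\epsilon}\ \mathrm{TV}(P,Q)\Big\}.$$

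*In particular, replacing any $k\le(\alpha_0-\alpha)n$ points of an $\alpha$-corrupted data set moves the estimate by at most*

$$C\sigma\min\Big\{\sqrt{k/n},\ \tfrac kn\sqrt{d/\epsilon}\Big\}.$$

*Proof.* The measure $\min(G,Q)$ lies below every $P_t$ and has mass at least $1-\alpha_0$. Its second moment about its own mean is at most that of $G$ about $\mu$. So every $P_t$ is $\alpha_0$-corrupted, and $W(P_t)\ge1/2$ by Theorem 2. Integrating the first bound of Lemma 2(b) over $t$ gives the total variation bound.

Let $a,b$ be the densities of $P,Q$ with respect to $P+Q$. For $0<t<1$, Cauchy–Schwarz gives

$$(\sqrt a+\sqrt b)^2\le\frac{(1-t)a+tb}{t(1-t)}.$$

Write $b-a=(\sqrt b-\sqrt a)(\sqrt b+\sqrt a)$ and apply Cauchy–Schwarz again. For every unit vector $v$,

$$\Big|\int\langle v,\psi_t\rangle\,d\nu\Big|\le\frac{H(P,Q)}{\sqrt{t(1-t)}}\Big(\int\langle v,\psi_t\rangle^2dP_t\Big)^{1/2}\le\frac{C\sigma H(P,Q)}{\sqrt{t(1-t)}}.$$

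The Hellinger bound follows because $\int_0^1(t(1-t))^{-1/2}dt=\pi$. ∎

The matching lower bound needs no outliers and places no limit on computation.

**Theorem 4.** *Let $0<\epsilon\le1/16$ and $1\le k\le n/2$. Suppose an estimator $U$ is within $\sigma\sqrt\epsilon$ of the sample mean on every $0$-corrupted set of $n$ points in $\mathbb R^d$. Then there are two such sets $Y,Y'$, differing in at most $k$ points, with*

$$\|U(Y)-U(Y')\|\ge\frac\sigma3\min\Big\{\sqrt{k/n},\ \tfrac kn\sqrt{d/\epsilon}\Big\}.$$

*Proof.* Let $\ell=k\lceil4\epsilon n/(dk)\rceil$ and $j=\lceil4\epsilon n/\ell\rceil$. Then $j\le d$ and $4\epsilon n\le j\ell\le8\epsilon n+k\le n$.

For $\xi\in\{\pm1\}^j$, let $Y_\xi$ contain $\ell$ copies of $\xi_a\sigma\sqrt{n/\ell}\,e_a$ for each $a\le j$, with the remaining points at the origin. Its second moment about the origin is at most $\sigma^2I$. This remains true after changing the signs of any of its points, so all these sets are $0$-corrupted.

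For uniform $\xi$, the sample mean has total variance $\sigma^2j\ell/n\ge4\sigma^2\epsilon$. By the triangle inequality in $L^2$, the total variance of $U(Y_\xi)$ is at least a quarter of this. Let $\xi^{(a)}$ be $\xi$ with its $a$-th sign flipped. The Poincaré inequality on the cube, applied to each coordinate of $U$, gives

$$\frac{\sigma^2j\ell}{4n}\le\mathbb E\|U(Y_\xi)-\mathbb EU(Y_\xi)\|^2\le\frac14\sum_{a=1}^j\mathbb E\|U(Y_\xi)-U(Y_{\xi^{(a)}})\|^2 .$$

So some flip moves $U$ by at least $\sigma\sqrt{\ell/n}$. Perform that flip $k$ points at a time. One of the $\ell/k$ steps moves $U$ by at least $\sigma k/\sqrt{\ell n}$. The claim follows from $\ell\le\max\{2k,8\epsilon n/d\}$. ∎

**Remark 1.** Run with tolerance $\epsilon/C$, the estimator $T$ meets the hypothesis of Theorem 4, so Theorems 3 and 4 match up to a constant. In [1], the tolerance $\epsilon$ only sets the sample size. Here it also sets the exchange rate between accuracy and stability: once $n\ge d/\epsilon$, accepting error $\sigma\sqrt\epsilon$ reduces the effect of one point from $\sigma/\sqrt n$ to $\sigma\sqrt{d/\epsilon}/n$.

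## 3 Algorithm

### 3.1 General framework

The procedure needs no initial estimate of the mean. It uses the ceiling $\alpha_0$ but not the true fraction $\alpha$.

> **Algorithm 1** Stable Robust Mean Estimation
>
> **Input:** $y_1,\dots,y_n$, the bound $\sigma$, the ceiling $\alpha_0$, the tolerance $\epsilon$.
>
> **Step 1:** Compute the minimizer $M$ of (2).
>
> **Step 2:** Set $h_i=1-\chi\big(\frac1n\sum_je^{-(y_i-y_j)^\top M(y_i-y_j)}\big)$.
>
> **Output:** $x=\sum_i(1-h_i)y_i\big/\sum_i(1-h_i)$.

### 3.2 Solving Step 1 of Algorithm 1

Rescale the data so that $\lambda=1$. By Lemma 1(a), $M$ lies in the set $\{N:\kappa I\preceq N\preceq I\}$. On this set, $e^{-z^\top Nz}\|z\|^4\le\kappa^{-2}$ for all $z$. Formula (7), evaluated at $N$, then shows that the Hessian has eigenvalues in $[\kappa,2\kappa^{-2}]$.

Projected gradient descent with step $\kappa^2/2$ therefore contracts the Frobenius distance to $M$ by the factor $1-\kappa^3/2$ in each iteration. The projection clips eigenvalues to $[\kappa,1]$.

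### 3.3 Complexity analysis

One iteration takes $O(n^2d+nd^2)$ arithmetic operations and one eigendecomposition. After $O(\kappa^{-3}\log(d/(\kappa\tau)))$ iterations, the iterate satisfies $\|N-M\|_F\le\kappa\tau$, and hence $(1-\tau)M\preceq N\preceq(1+\tau)M$.

For $\tau\le1/C$, this changes each value of $K$ and $f$ by at most $\tau$, and each weight by at most $C\tau$. Every point with positive exact or computed weight has $f\ge\frac12+\frac\gamma2$. By the proof of (5), these points lie within $C\sigma/\sqrt\kappa$ of each other. So when $W\ge1/4$, the computed output is within $C\tau\sigma/\sqrt\kappa$ of $T$. The total work is polynomial in $n$, $d$, $1/\epsilon$ and $\log(1/\tau)$.

## 4 Statistical Consequences

### 4.1 Sampling from a corrupted source

Two independent samples from the same corrupted source should give nearly the same estimate, even though both estimates are biased.

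**Theorem 5.** *Let $P$ be $\alpha$-corrupted with $\alpha\le\alpha_0$. Let $P_n$ be the empirical distribution of $n\ge Cd\log(2d)/\epsilon$ independent draws from $P$. With probability at least $0.95$,*

$$\|T(P_n)-T(P)\|\le C\sigma\sqrt{\Big(1+\frac\alpha\epsilon\Big)\frac dn}.$$

The proof is in the Appendix. With $\epsilon=\alpha$, the bias is $O(\sigma\sqrt\alpha)$ and the sampling error is $O(\sigma\sqrt{d/n})$, as for the mean of clean data. This holds although $M$ has about $d^2$ parameters.

**Remark 2.** No such result holds for (1). View the two data sets of Theorem 1, built with at least $10n$ points, as distributions. Samples of size $n$ from them can be coupled to agree with probability at least $0.9$. So for one of the two, any statistic misses the population solution of (1) by at least $c_1\sigma\sqrt{\alpha/2}$ with probability at least $0.45$.

### 4.2 Private release

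**Corollary 1.** *Let $0<\varrho\le1$, $0<\delta\le0.01$ and $n\ge Cd\log(1/\delta)/(\epsilon\varrho)$. There is a polynomial-time $(\varrho,\delta)$-differentially private algorithm that, on every $\alpha$-corrupted data set with $\alpha\le\alpha_0$, returns a point within $C\sigma\sqrt{\alpha+\epsilon}$ of $\mu$ with probability at least $0.95$.*

*Proof.* We use propose-test-release with the Laplace and Gaussian mechanisms [16]. Let $P,Q$ be data sets that differ in one point. By Lemma 2(a), each value of $K$ changes by at most $2/(n\kappa)$ along the segment $P_t$. Hence $|W(P_t)-W(P)|\le b$, where $b=C/(n\kappa)$.

Add Laplace noise of scale $2b/\varrho$ to $W$, and abort if the result is below $0.4$. Otherwise release $T$ with Gaussian noise calibrated to privacy $(\varrho/2,\delta)$ and sensitivity $C\sigma/(n\sqrt\kappa)$. The sample size ensures that $b\le0.05$, and that the Laplace noise exceeds $0.05$ in absolute value with probability at most $\delta$.

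If $W(P)<0.3$, each of the two runs aborts with probability at least $1-\delta$. Otherwise $W(P_t)\ge1/4$ for all $t$, so Lemma 2(b) gives the assumed sensitivity, and composition gives privacy.

On an $\alpha$-corrupted input we have $W\ge1/2$, so the test passes with probability at least $1-\delta$. The Gaussian noise has root mean square norm at most

$$\frac{C\sigma d\sqrt{\log(1/\delta)}}{\varrho\, n\sqrt\epsilon}\le C\sigma\sqrt\epsilon .$$

Markov's inequality and Theorem 2 give the accuracy. Computing $W$ and $T$ to within their sensitivities, as in Section 3.3, changes only the constants. ∎

For comparison, the private filter of [17] uses about $d^{3/2}$ points. Sample size $\tilde O(d)$ was achieved in [18], with the stronger guarantee of pure privacy, through a sum-of-squares exponential mechanism. Corollary 1 shows that adding noise to one deterministic estimate already gives linear dependence on $d$.

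## 5 Conclusion

The exact minimizers of the outlier indicator programs can move by the order of their whole error bound when one point changes. Their feasible set nevertheless contains a sparse point that is accurate to the same order, computable in polynomial time, and optimally stable.

Our constants grow polynomially in $1/(1-2\alpha_0)$ and do not match the optimal error near breakdown [6]. The running time is far from linear, and we report no experiments. We also do not know whether the factor $1+\alpha/\epsilon$ in Theorem 5 is necessary.

## 6 Appendix

### 6.1 Proof of Theorem 5

We use the principle that stability implies generalization [19]. The symbols $M,K,f,w,S,T$ refer to $P$, and the same symbols with subscript $n$ refer to $P_n$. Put

$$\eta=\frac{\alpha+\epsilon}{n\kappa}=\Big(1+\frac\alpha\epsilon\Big)\frac dn,\qquad\theta=\frac4{n\kappa}.$$

The constant in the sample size can be chosen to make $\theta\le1$ and to make $\eta$ smaller than any given constant. For a distribution $Q$, define

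$$D_Q(N)=\iint\big(1-e^{-(y-u)^\top N(y-u)}\big)\,dQ\,dQ .$$

**Step 1: the kernels are close.** Replace $y_1,y_2$ by fresh draws, and let $M_n'$ be the new minimizer. It has the law of $M_n$ and is independent of $y_1,y_2$. Lemma 2(a) gives $M_n\preceq e^\theta M_n'$. Also, $1-e^{-cs}\le c(1-e^{-s})$ for $c\ge1$ and $s\ge0$. With $z=y_1-y_2$, exchangeability gives

$$\mathbb ED_{P_n}(M_n)\le\mathbb E\big[1-e^{-z^\top M_nz}\big]\le e^\theta\,\mathbb E\big[1-e^{-z^\top M_n'z}\big]=e^\theta\,\mathbb ED_P(M_n).\tag{11}$$

By (6), Lemma 1(a) and $se^{-s}\le1-e^{-s}$,

$$D_P(M_n)\le2\alpha+2\sigma^2\operatorname{tr}M_n\le2\alpha+\gamma^2\big(\epsilon+D_{P_n}(M_n)\big).$$

Take expectations and use (11) and $\gamma^2\le1/36$. This gives $\mathbb ED_P(M_n)\le3(\alpha+\epsilon)$.

Let $\mathcal E=\Phi_{P_n}(M)-\Phi_{P_n}(M_n)$. Adding the nonnegative quantity $\Phi_P(M_n)-\Phi_P(M)$ cancels the regularizers, so

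$$\mathcal E\le\big[D_P(M)-D_{P_n}(M)\big]+\big[D_{P_n}(M_n)-D_P(M_n)\big].$$

The first bracket has expectation $D_P(M)/n\le1/n$. By (11), the second has expectation at most $3(e^\theta-1)(\alpha+\epsilon)\le24\eta$. Hence $\mathbb E\mathcal E\le25\eta$.

On the other hand, $\nabla\Phi_{P_n}(M_n)=0$ and $-\log\det$ is convex. Therefore

$$\mathcal E\ge\iint\Big(K-K_n+K_n\log\frac{K_n}K\Big)dP_n\,dP_n\ge\frac12\iint(K-K_n)^2\,dP_n\,dP_n,$$

where the last step uses that $x\log x$ is $1$-strongly convex on $(0,1]$.

**Step 2: the weights are close.** We have

$$f_n(y_i)-f(y_i)=\int(K_n-K)(y_i,u)\,dP_n(u)+\frac1n\sum_j\big(K(y_i,y_j)-f(y_i)\big).$$

By Jensen's inequality, the square of the first term averages to at most $2\mathcal E$ over $i$. Given $y_i$, the summands with $j\ne i$ in the second term are independent and centered, and all summands are bounded by $1$. So that term has second moment at most $1/n$. Since $\chi$ is $(2/\gamma)$-Lipschitz, the quantity $r=\|w_n-w\|_{L^2(P_n)}$ satisfies $\mathbb Er^2\le C\eta$.

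**Step 3: the means are close.** Define

$$X=\int w(y)(y-T)\,dP_n,\qquad V=\lambda_{\max}\Big(\int_S(y-T)(y-T)^\top dP_n\Big).$$

The vector $X$ is an average of independent centered vectors, so Lemma 1(c) gives $\mathbb E\|X\|^2\le C\sigma^2d/n$.

For independent positive semidefinite $d\times d$ matrices $Z_i$ of norm at most $L$, the matrix Chernoff bound [20, Theorem 5.1.1] states that

$$\mathbb E\lambda_{\max}\Big(\sum_iZ_i\Big)\le(e-1)\,\lambda_{\max}\Big(\sum_i\mathbb EZ_i\Big)+L\log d .$$

By Lemma 1(c), it applies to $V$ with $L=C\sigma^2/(n\kappa)$ and gives $\mathbb EV\le C\sigma^2$. Finally, $\int w\,dP_n$ has mean at least $1/2$ and variance at most $1/n$.

By the inequalities of Markov and Chebyshev, with probability at least $0.95$ all of the following hold:

$$r\le C\sqrt\eta\le\tfrac18,\qquad\|X\|\le C\sigma\sqrt\eta,\qquad V\le C\sigma^2,\qquad\int w\,dP_n\ge\tfrac38 .$$

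On this event $W_n\ge1/4$, so Lemma 1(c) applies to $P_n$. We have

$$W_n(T_n-T)=X+\int(w_n-w)(y-T)\,dP_n,$$

and $w_n-w$ vanishes outside $S\cup S_n$. Cauchy–Schwarz in each direction gives

$$\tfrac14\|T_n-T\|\le\|X\|+r\big(\sqrt V+C\sigma+\|T_n-T\|\big).$$

Since $r\le1/8$, we conclude that $\|T_n-T\|\le C\sigma\sqrt\eta$. ∎
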